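# Bounds on the leading constant in online matrix prediction with sparse loss matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of $N\times N$ positive semidefinite matrices with diagonal entries at most $\beta$ and trace at most $\tau\le\beta N$, where each loss depends on one off-diagonal entry. FTRL with the log-determinant regularizer has regret $O(\sqrt{\beta\tau T})$, and we ask how far the constant can be lowered when $\tau/\beta$ and $\beta T/\tau$ are large. Our main result is that the minimax constant lies strictly between $\sqrt2$ and $\kappa=1.5669\ldots$. For $\tau=\beta N$, both endpoints are exact constants. The best tuning of the log-determinant algorithm has constant $\kappa$. If the rounds are promised to be spread evenly over the indices, the minimax constant is $\sqrt2$, and a new algorithm attains it. Thus neither the log-determinant algorithm nor the usual adversary, which places random signs at predetermined positions, is optimal.

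**Keywords:** Online matrix prediction, log-determinant, minimax regret, lower bound

## 1. Introduction

In online matrix prediction, the following is repeated for $t=1,\dots,T$: (i) the adversary names a position $(i_t,j_t)$, (ii) the algorithm predicts that entry, and (iii) the adversary reveals a loss for the prediction. The regret compares the total loss with that of the best matrix in a given class. Hazan et al. (2012) reduced collaborative filtering, gambling and max cut to online linear optimization (OLO) with sparse loss matrices. The decision set of the reduced problem consists of positive semidefinite matrices with diagonal at most $\beta$ and trace at most $\tau$.

Building on Christiano (2014), Moridomi et al. (2014) proved that Follow the Regularized Leader (FTRL) with the log-determinant regularizer has regret $O(\sqrt{\beta\tau T})$. This order is optimal, so what remains is the constant, whose improvement they list as future work. Later papers extended the loss space and the decision set (Moridomi et al., 2017; Liu et al., 2020), and Awasthi et al. (2015) sharpened the analysis for local learning. We know of no previous sharp constant for either the algorithm or the game.

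There is a natural candidate for the minimax constant. Place independent signs evenly over all positions. The semicircle law then determines the value of the offline semidefinite program (Montanari and Sen, 2016), and the resulting constant is $\sqrt2$. We show that this candidate is correct when the rounds are promised to be spread evenly over the indices, and incorrect without the promise.

Define
$$\kappa=\min_{0<s<1}\frac{\sqrt{\log(1/s)}}{1-s}=1.5669\ldots,\tag{1}$$
where the minimum is attained at $s_*=0.2846\ldots$. Our contributions, for losses that depend on one off-diagonal entry, are as follows.

(i) For $\tau=\beta N$, the log-determinant algorithm with the best fixed parameters has asymptotic constant exactly $\kappa$ (Theorem 1).

(ii) For $\beta=1$ and $\tau=N$, suppose that index $i$ is known to occur in at most $d_i$ rounds. Then the minimax regret is at most $\sum_i\sqrt{d_i}$. This is asymptotically exact when the $d_i$ are large and no single term dominates (Theorem 2).

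(iii) If only $T$ is known, the minimax constant lies in $[\sqrt2+c,\ \kappa-c]$ for an absolute $c>0$ (Theorem 3). The adversary in the lower bound chooses positions according to its own earlier signs.

Our margin $c$ is very small, and we do not determine the constant in (iii). We locate it within 11% and exclude both endpoints. Table 1 summarizes the results.

**Table 1:** Coefficient of $\sqrt{\beta\tau T}$ as $\tau/\beta\to\infty$ and $\beta T/\tau\to\infty$, with $\tau\le\beta N$

| Algorithm | Further assumption | Coefficient |
|---|---|---|
| log-determinant | none | at most $24e\approx65$ (Moridomi et al., 2014) |
| log-determinant, best tuning | $\tau=\beta N$ | exactly $\kappa$ (Theorem 1) |
| minimax | $\tau=\beta N$, degrees at most $2T/N$ | exactly $\sqrt2$ (Theorem 2) |
| minimax | none | strictly between $\sqrt2$ and $\kappa$ (Theorem 3) |

## 2. Preliminaries

We write $I$ for the identity, $X\bullet L=\mathrm{Tr}(X^{\mathsf T}L)$, and $\|\cdot\|_{\rm Fr}$, $\|\cdot\|_{\rm Op}$ for the Frobenius and operator norms. The matrix $\mathrm{off}(X)$ is $X$ with its diagonal set to zero. For $i\ne j$, let
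$$S_{ij}=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T},\qquad P_{ij}=e_ie_i^{\mathsf T}+e_je_j^{\mathsf T}.$$
For a rectangular matrix $\Gamma$, let $\mathrm{sym}(\Gamma)=\begin{pmatrix}0&\Gamma\\ \Gamma^{\mathsf T}&0\end{pmatrix}$.

Let $\mathcal E$ be the set of positive semidefinite matrices with unit diagonal, and put $\mathrm{SDP}(M)=\max_{X\in\mathcal E}M\bullet X$. This function is continuous, and it is nonnegative when $M$ has zero diagonal.

We use Fischer's inequality: the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.

## 3. Online linear optimization

The decision set and the loss space consist of $N\times N$ matrices:
$$\mathcal K=\{X\succeq0:\ X_{ii}\le\beta\ \text{for all }i,\ \mathrm{Tr}X\le\tau\},\qquad \mathcal L=\{\tfrac y2S_{ij}:\ i\neq j,\ |y|\le1\}.$$
In round $t$,

1. the algorithm chooses $X_t\in\mathcal K$,
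2. the adversary reveals $L_t=\frac{y_t}2S_{i_tj_t}\in\mathcal L$, and
3. the algorithm pays $L_t\bullet X_t=y_tX_t(i_t,j_t)$.

The regret is $\sum_tL_t\bullet X_t-\min_{U\in\mathcal K}\sum_tL_t\bullet U$. We write $Reg^*$ for the infimum over algorithms of the worst-case regret. The *degree* of an index $i$ is the sum of $y_t^2$ over the rounds with $i\in\{i_t,j_t\}$.

By scaling, all proofs in Section 5 take $\beta=1$. If also $\tau=N$, we may take $U\in\mathcal E$, because the losses ignore the diagonal.

FTRL with regularizer $R$ and rate $\eta>0$ chooses a minimizer $X_t$ of
$$F_t(X)=R(X)+\eta\sum_{u<t}L_u\bullet X.$$
The *log-determinant algorithm* is FTRL on $\mathcal K$ with $R(X)=-\log\det(X+\epsilon I)$.

## 4. Constants for sparse loss OLO (existing methods)

### 4.1. Upper bounds

For losses supported on $k$ rows with entries bounded by $g$, Moridomi et al. (2014) state the bound $12egk^2\sqrt{\beta\tau T}$. Our loss space has $k=2$ and $g=1/2$. Their analysis uses strong convexity with respect to the losses. We need the following form of this standard argument (cf. Shalev-Shwartz, 2012).

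**Lemma 1 (FTRL).** *Let $R$ be twice continuously differentiable near a compact convex decision set. Suppose that on this set $0\le R\le H_0$ and $D^2R[\Delta,\Delta]\ge\sigma\Delta_{ij}^2$ for all symmetric $\Delta$ and $i\ne j$. Then FTRL with a suitable $\eta$ has regret at most $\sqrt{2H_0T/\sigma}$.*

**Proof.** Optimality of $X_t$ gives $F_t(X)\ge F_t(X_t)+\frac\sigma2(L_t\bullet(X-X_t))^2$. Hence
$$\min F_{t+1}\ge\min F_t+\eta L_t\bullet X_t-\eta^2/(2\sigma).$$
Summing bounds the regret by $H_0/\eta+\eta T/(2\sigma)$. Now optimize $\eta$. ∎

### 4.2. Lower bounds

Suppose that the adversary ignores the predictions, and that each $y_t$ has mean zero given the past and the position $(i_t,j_t)$. Then every algorithm has expected loss zero, even if it sees the position before predicting. Therefore
$$Reg^*\ge\tfrac12\,\mathbb E\max_{X\in\mathcal K}M\bullet X,\qquad M=-\sum_ty_tS_{i_tj_t}.\tag{2}$$
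The lower bounds of Hazan et al. (2012) use this argument with predetermined positions.

## 5. Constants for sparse loss OLO (our results)

### 5.1. Log-determinant regularization

For $X\in\mathcal K$, put $Y=I+(1-s)\,\mathrm{off}(X)$ and
$$R_\nu(X)=-\log\det Y+\nu\,\|\mathrm{off}(Y^{-1})\|_{\rm Fr}^2 .$$
We have $Y=(1-s)X+D$, where $D$ is diagonal with $D_{ii}=1-(1-s)X_{ii}\ge s$. So $Y\succeq sI$. On $\mathcal E$, the function $R_0$ equals $-\log\det(X+\epsilon I)$ up to an additive constant, with $s=\epsilon/(1+\epsilon)$.

The next two lemmas show that a small $\nu>0$ improves the curvature bound without changing the range bound.

**Lemma 2 (Range).** *If $0<s<1$ and $0\le\nu\le s^2$, then $0\le R_\nu\le\tau\log(1/s)$ on $\mathcal K$.*

**Proof.** Since $Y$ has unit diagonal, $\det Y\le1$ and $R_\nu\ge0$.

Let $\gamma_l\ge0$ be the eigenvalues of $C=(1-s)D^{-1/2}XD^{-1/2}$. Then $\det Y=\det D\cdot\prod_l(1+\gamma_l)$ and
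$$D^{-1}-Y^{-1}=D^{-1/2}C(I+C)^{-1}D^{-1/2}.$$
It follows that
$$\|\mathrm{off}(Y^{-1})\|_{\rm Fr}^2\le s^{-2}\sum_l\Big(\frac{\gamma_l}{1+\gamma_l}\Big)^2\le s^{-2}\sum_l\log(1+\gamma_l).$$
Thus $R_\nu\le-\log\det D$. Finally, $-\log(1-(1-s)x)\le x\log(1/s)$ on $[0,1]$ by convexity. ∎

Like Awasthi et al. (2015), we work directly with the Hessian. The fixed diagonal of $Y$ gives the sharp constant.

**Lemma 3 (Curvature).** *Let $1/4\le s<1$ and $\nu\in\{0,10^{-9}\}$. Then $R_\nu$ satisfies the Hessian condition of Lemma 1 on $\mathcal K$ with $\sigma=(2+3\nu)(1-s)^2$.*

**Proof.** We differentiate with respect to $Y$ in a direction $\Delta$ with zero diagonal. The chain rule then supplies the factor $(1-s)^2$. Put $K=Y^{-1}$, $\rho=Y_{ij}$, and $\langle A,B\rangle_Y=\mathrm{Tr}(KAKB)$. The second derivative is $\|\Delta\|_Y^2+\nu Q(\Delta)$, where
$$Q(\Delta)=2\|\mathrm{off}(K\Delta K)\|_{\rm Fr}^2+4\,\mathrm{off}(K)\bullet(K\Delta K\Delta K).$$
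Both $K$ and $\mathrm{off}(K)$ have operator norm at most $4$. Hence $|Q(\Delta)|\le96\|\Delta\|_Y^2$ for every symmetric $\Delta$. This settles the case $\Delta_{ij}=0$, so assume $\Delta_{ij}=1$.

Let $H=S_{ij}-\rho P_{ij}$. Then $\langle YHY,\Delta\rangle_Y=H\bullet\Delta=2$ and $\|YHY\|_Y^2=2(1-\rho^2)^2$. By the Cauchy–Schwarz inequality,
$$\|\Delta\|_Y^2\ge\frac2{(1-\rho^2)^2}\ge2+4\rho^2.\tag{3}$$
This proves the case $\nu=0$.

Let $\nu=10^{-9}$ and $\delta=10^{-6}$. If $\|\Delta\|_Y^2>2+\delta$, the second derivative is at least $(1-96\nu)(2+\delta)\ge2+3\nu$.

Otherwise $\rho^2\le\delta/4$ by (3). For $\Delta_0=YS_{ij}Y$ we have
$$\|\Delta_0\|_Y^2=2+2\rho^2,\qquad\langle\Delta,\Delta_0\rangle_Y=2,\qquad Q(\Delta_0)=4+8\rho K_{ij}.$$
Thus $\|\Delta-\Delta_0\|_Y^2\le3\delta/2$ and $\|\Delta+\Delta_0\|_Y\le3$, which gives
$$Q(\Delta)\ge4-32|\rho|-288\sqrt{3\delta/2}\ge3.$$
Together with (3), this proves the claim. ∎

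Take $s=s_*$. By Lemmas 1–3, FTRL with $R_\nu$ on any compact convex subset of $\mathcal K$ has regret against that subset at most
$$\frac{\kappa}{\sqrt{1+3\nu/2}}\sqrt{\beta\tau T},\qquad\nu\in\{0,10^{-9}\}.\tag{4}$$

We next show that (4) is sharp for $\nu=0$. The loss sequence first oscillates and then drifts, a pattern that Gravin et al. (2017) used against multiplicative weights.

**Theorem 1 (Exact constant of the log-determinant algorithm).** *Let $\tau=\beta N$. With suitable $\epsilon$ and $\eta$, the log-determinant algorithm has regret at most $\kappa\sqrt{\beta\tau T}$. Conversely, as $N\to\infty$ and $T/N\to\infty$, there is a loss sequence with all degrees at most $2T/N$ on which its regret is at least $(\kappa-o(1))\sqrt{\beta\tau T}$, uniformly over $\epsilon\ge0$ and $\eta>0$.*

**Proof.** Raising a diagonal entry decreases the regularizer and leaves the losses unchanged. So the algorithm is FTRL on $\mathcal E$ with $R_0$ and $s=\epsilon/(1+\epsilon)$, and (4) gives the upper bound.

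For the lower bound, fix a small $\delta>0$. The $k\times k$ matrix with unit diagonal and all other entries $u$ has negative log-determinant
$$\phi_k(u)=-(k-1)\log(1-u)-\log(1+(k-1)u).$$
We claim that for large $k$,
$$\phi_k(u)\ge(1-\delta)k\kappa^2u^2\qquad(0\le u<1).\tag{5}$$
For $u\le1/10$ and $k\ge11$, this follows from $\kappa^2<5/2$ and
$$\phi_k'(u)=\frac{k(k-1)u}{(1-u)(1+(k-1)u)}\ge5ku.$$
For $u\ge1/10$, definition (1) gives $\phi_k(u)\ge(k-1)\kappa^2u^2-\log k\ge(k-1-100\log k)\kappa^2u^2$.

Fix an even $k$ satisfying (5). Form $\lfloor N/k\rfloor$ disjoint groups of $k$ indices, and put $d=2T/N$ and $\theta=\eta/(2(1-s)^2)$.

*First phase.* Take a perfect matching of the grouped indices. On each of its pairs, repeat $\lfloor(1-\delta)d/2\rfloor$ times a round with $y=1$ followed by a round with $y=-1$.

In the first of these two rounds the algorithm plays $I$ and pays zero. By Fischer's inequality, in the second it pays the maximizer $x\in[0,1]$ of $\eta x+\log(1-(1-s)^2x^2)$. If $x<1$, then $x=\theta(1-(1-s)^2x^2)$. Consequently $x\ge\min\{\delta,(1-\delta)\theta\}$. Every fixed matrix has total loss zero in this phase.

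*Second phase.* Give $m=\lfloor\delta d/(k-1)\rfloor$ rounds with $y=-1$ to every pair inside a group. Fill any remaining rounds with $y=0$. All degrees are at most $d$.

This phase starts with $\min F_t=0$, and $\min F_{t+1}\le\min F_t+\eta L_t\bullet X_t$ in every round. So the regret of this phase against the all-ones matrix is at least
$$\min_{X\in\mathcal E}\Big[\frac{R_0(X)}\eta+m\sum_{i<j\text{ in one group}}(1-X_{ij})\Big].$$
Fischer's inequality separates the groups. By convexity and symmetry, we may take all off-diagonal entries in a group equal to one number $\xi$. Apply (5) if $\xi\ge1-\delta$, and use $\phi_k\ge0$ otherwise. Each group then contributes at least
$$\min\Big\{\frac{(1-\delta)^3k\kappa^2}{2\theta},\ \delta m\binom k2\Big\}.$$

Now add the two phases and let $N$ and $T/N$ be large. Either the regret is $\Omega(\delta^2T)$, which exceeds $\kappa\sqrt{NT}$, or it is at least
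$$(1-O(\delta))\Big(\frac{T\theta}2+\frac{N\kappa^2}{2\theta}\Big)\ge(1-O(\delta))\,\kappa\sqrt{NT}.$$
Letting $\delta\to0$ completes the proof. ∎

### 5.2. Known degrees

For a symmetric $M$ with zero diagonal and a diagonal $\Lambda\succ0$, define
$$\Psi(M,\Lambda)=\min\big\{\mathrm{Tr}Z+\mathrm{Tr}\big(\Lambda(Z-M)^{-1}\big):\ Z\text{ diagonal},\ Z\succ M\big\}.$$
The matrix $\Lambda$ will record the degrees that the adversary has not yet used.

This potential is modeled on the variational formula of Lehner (1999), and it is dual to a weighted version of the square-root regularizer of Allen-Zhu et al. (2015). Kathuria (2026) uses a Lehner-type potential with a remaining variance in matrix discrepancy.

In terms of $K=Z-M$, the objective is $\mathrm{Tr}K+\mathrm{Tr}(\Lambda K^{-1})$. It is strictly convex with compact sublevel sets, so it has a unique minimizer. The first-order condition there says that
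$$X(M,\Lambda):=K^{-1}\Lambda K^{-1}$$
has unit diagonal. Thus $X(M,\Lambda)\in\mathcal E$. Also,
$$\Psi(0,\Lambda)=2\sum_i\sqrt{\Lambda_{ii}},\qquad\Psi(M,\Lambda)\ge\mathrm{Tr}Z\ge\mathrm{SDP}(M).\tag{6}$$

**Lemma 4 (One step).** *Let $X=X(M,\Lambda)$. If $\Lambda\succ y^2P_{ij}$, then*
$$\Psi(M-yS_{ij},\ \Lambda-y^2P_{ij})\le\Psi(M,\Lambda)-2yX_{ij}.$$

**Proof.** Choose $a\in[-1,1]$ with $X_{ij}=2a/(1+a^2)$, and let $H=y(S_{ij}-aP_{ij})$. A $2\times2$ calculation gives
$$HXH=y^2\frac{(1-a^2)^2}{1+a^2}P_{ij}\preceq y^2P_{ij}\prec\Lambda=KXK.\tag{7}$$
If $(K+uH)v=0$ for some $u\in[0,1]$ and $v\ne0$, then $v^{\mathsf T}KXKv=u^2v^{\mathsf T}HXHv$, contradicting (7). Hence $K+H\succ0$.

So $Z'=Z-yaP_{ij}$ is feasible for the new problem, with $Z'-(M-yS_{ij})=K+H$. By (7) and the identity
$$KXK-HXH=\tfrac12\big[(K+H)X(K-H)+(K-H)X(K+H)\big],$$
we obtain
$$\mathrm{Tr}\big((\Lambda-y^2P_{ij})(K+H)^{-1}\big)\le X\bullet(K-H)=\mathrm{Tr}(\Lambda K^{-1})-2yX_{ij}+2ya.$$
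Adding $\mathrm{Tr}Z'=\mathrm{Tr}Z-2ya$ proves the lemma. ∎

For the lower bound we use the bipartite analogue of a result of Montanari and Sen (2016). Its proof is in Appendix A.

**Lemma 5 (Gaussian matrix).** *Let $\Gamma$ be $n\times n$ with independent $\mathcal N(0,1/n)$ entries, and let $W=\mathrm{sym}(\Gamma)$. Then $\mathbb E\,\mathrm{SDP}(W)\ge(4-o(1))n$.*

**Theorem 2 (Minimax regret with known degrees).** *Let $\beta=1$ and $\tau=N$. Suppose that the algorithm is given upper bounds $d_1,\dots,d_N$ on the degrees, and that $T\ge\frac12\sum_id_i$. For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the minimax regret $Reg_d^*$ satisfies*
$$(1-\delta)\sum_i\sqrt{d_i}-C_\delta\big(N+\max_i\sqrt{d_i}\big)\le Reg^*_d\le\sum_i\sqrt{d_i}.$$

**Proof.** Start with $M_0=0$ and $\Lambda_0=\mathrm{diag}(d_i+\zeta)$, where $\zeta>0$. Predict $X_t=X(M_{t-1},\Lambda_{t-1})$ and update
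$$M_t=M_{t-1}-y_tS_{i_tj_t},\qquad\Lambda_t=\Lambda_{t-1}-y_t^2P_{i_tj_t}.$$
Summing Lemma 4 and using (6) gives
$$2\sum_ty_tX_t(i_t,j_t)+\mathrm{SDP}(M_T)\le2\sum_i\sqrt{d_i+\zeta}.$$
The left side is twice the regret. Letting $\zeta\to0$ proves the upper bound.

For the lower bound, fix $n$ with $\mathbb E\,\mathrm{SDP}(W)>(1-\delta)4n$. Sort the $d_i$ in decreasing order and form consecutive groups of $2n$ indices, discarding the remainder. Split each group into two halves. If $d$ is the smallest bound in the group, give $\ell=\lfloor d/n\rfloor$ independent signs to every pair across the halves.

The resulting matrix, divided by $\sqrt{n\ell}$, converges in distribution to $W$ as $\ell\to\infty$. By Fatou's lemma, the group contributes at least $(1-\delta)2n\sqrt d-C$ to (2) for every $d$, where $C$ depends only on $\delta$. The smallest bound in a group dominates all later bounds. Hence the numbers $2n\sqrt d$ sum to at least $\sum_i\sqrt{d_i}-2n\max_i\sqrt{d_i}$. ∎

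With $d_i=2T/N$, the minimax regret is $(1-o(1))\sqrt{2NT}$ as $N$ and $T/N$ tend to infinity. Theorem 1 shows that the log-determinant algorithm misses this value by the factor $\kappa/\sqrt2$.

The degrees of any sequence satisfy $\sum_i\sqrt{d_i}\le\sqrt{2NT}$. So Theorem 2 also shows that (2) with predetermined positions can never give more than $\sqrt{2NT}$.

### 5.3. Unknown degrees

To exceed $\sqrt2$, the adversary must let the degrees depend on the signs. We first describe a Gaussian version of the construction.

Let $q=3/4$. Let $\rho=-1/3$ with probability $3/13$ and $\rho=1/9$ with probability $10/13$. Define
$$m=\frac\rho{1-\rho^2},\qquad d=\frac{1-2q\rho}{1+\rho^2}.\tag{8}$$
Then $(m,d)$ equals $(-\frac38,\frac{27}{20})$ or $(\frac9{80},\frac{135}{164})$. In particular $q<d<2$, $\mathbb E\,m=0$, and
$$\mathbb E\,[q\rho-m^2\rho^2]=\frac1{156}-\frac{31}{8320}>0.\tag{9}$$

There are two sides, each with $n$ *core* indices and $p$ *new* indices, for a total of $N_0=2n+2p$. Fix $r<n$. We build a symmetric matrix $M$, supported on pairs across the two sides, in three stages.

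1. Put the matrix $W$ of Lemma 5 on the core. For each new index $i$, independently draw $b_i\in\mathbb R^{2n}$ with independent $\mathcal N(0,1/n)$ entries on the opposite side of the core and zeros elsewhere. Join $i$ to the core by $\sqrt q\,b_i$.

2. Let the columns of $A\in\mathbb R^{2n\times r}$ be the top $r$ orthonormal eigenvectors of $W$, multiplied by $\sqrt{2n/r}$. Put $h_i=A^{\mathsf T}b_i$. Choose a perfect matching $i\leftrightarrow\bar i$ between the new indices of the two sides that minimizes $\sum_i|h_i-h_{\bar i}|^2$. For each pair, draw an independent copy $(\rho_i,m_i,d_i)$ of $(\rho,m,d)$, shared by $i$ and $\bar i$, and set $M_{i\bar i}=m_i$.

3. Draw independent copies $b_i'$ of the $b_i$, and add $\sqrt{d_i-q}\,b_i'$ to the entries joining $i$ to the core.

Informally, the first stage pulls two matched indices in almost the same direction. If $m_i>0$, their agreement is profitable, and the third stage adds little noise. If $m_i<0$, it adds more noise, which separates them. The net gain over the semicircle value is the quantity (9).

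**Lemma 6 (Gain from choosing the positions).** *There are $n,p,r$ such that, with $\omega=\mathbb E\|M\|_{\rm Fr}^2$,*
$$\mathbb E\,\mathrm{SDP}(M)>N_0+\omega\ge2\sqrt{N_0\,\omega}.$$

The proof is in Appendix A.

**Theorem 3 (Main theorem).** *There are absolute constants $c>0$ and $n_0$ such that*
$$(\sqrt2+c)\sqrt{\beta\tau T}\le Reg^*\le(\kappa-c)\sqrt{\beta\tau T}$$
*whenever $n_0\le\tau/\beta\le N$ and $T\ge n_0\tau/\beta$. The upper bound holds for all parameters. The lower bound holds even for randomized algorithms that see $(i_t,j_t)$ before predicting.*

**Proof.** The upper bound is (4) with $\nu=10^{-9}$.

For the lower bound, fix $n,p,r$ from Lemma 6. By monotone convergence there are $\gamma\in(0,1/2)$ and $C$ with
$$\mathbb E\min\{\mathrm{SDP}(M),C\}\ge2(1+\gamma)\sqrt{N_0\omega}.\tag{10}$$

*Simulation by signs.* Let $\ell$ be large. Replace each Gaussian increment of variance $v$ by $\lfloor v\ell\rfloor$ rounds of fair signs at the same position. In stage 2, play fair signs at $(i,\bar i)$ until that entry reaches $-\lceil\frac38\sqrt\ell\rceil$ or $\lceil\frac9{80}\sqrt\ell\rceil$. The endpoint reached determines $\rho_i$. This random walk has expected duration
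$$(1+o(1))\cdot\tfrac38\cdot\tfrac9{80}\,\ell=(1+o(1))\,\ell\,\mathbb E\,m^2,$$
and its duration has variance $O(\ell^2)$. So one complete run has expected length $(1+o(1))\ell\omega/2$, with variance $O(\ell^2)$.

In the Gaussian model, the singular values of $\Gamma$ are almost surely distinct and the optimal matching is almost surely unique. The matching is therefore a locally constant function of the first-stage entries, outside a null set. By the central limit theorem, the matrix produced by one run, divided by $\sqrt\ell$, converges in distribution to $M$. Ties in the discrete model may be broken arbitrarily.

*Fixed horizon.* Make $k=\lfloor\tau/N_0\rfloor$ independent runs on disjoint sets of indices, with $\ell$ defined by
$$k\ell\omega/2=(1-\gamma)T.$$
Stop at round $T$ if the runs are unfinished, and fill unused rounds with $y=0$. Both $k$ and $\ell$ tend to infinity with $n_0$. By Chebyshev's inequality, all runs finish with probability $1-o(1)$.

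Every $y_t$ has conditional mean zero, so (2) applies. If all runs finish, use the block diagonal comparator that solves the semidefinite program of each run. Its trace is $kN_0\le\tau$. Otherwise use the zero matrix. Since the function in (10) is bounded and continuous,
$$Reg^*\ge(1+\gamma-o(1))\,k\sqrt{\ell N_0\omega}=\big((1+\gamma)\sqrt{1-\gamma}-o(1)\big)\sqrt{2\tau T}.$$
Finally, $(1+\gamma)\sqrt{1-\gamma}>1$ for $0<\gamma<1/2$. ∎

## 6. Online matrix prediction

In online matrix prediction (OMP), the comparison class is a compact convex set $\mathcal W\subseteq[-1,1]^{m\times n}$. The loss in each round is a convex $G$-Lipschitz function of the requested entry.

We use the rectangular form of the definition of Hazan et al. (2012). The class is *$(\beta,\tau)$-decomposable* if every $W\in\mathcal W$ satisfies $\mathrm{sym}(W)=P-P'$, where $P,P'\succeq0$ have diagonal entries at most $\beta$ and $\mathrm{Tr}(P+P')\le\tau$.

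For such classes, Corollary 6 and inequality (15) of Moridomi et al. (2014) give regret $96e\,G\sqrt{\beta\tau T}\approx261\,G\sqrt{\beta\tau T}$. The coefficient can be lowered to $2.22$, but not to $2$.

**Corollary 4 (Decomposable classes).** *Every $(\beta,\tau)$-decomposable class admits regret at most $\sqrt2\,\kappa\,G\sqrt{\beta\tau T}<2.22\,G\sqrt{\beta\tau T}$. Conversely, when $m$ and $T/m$ are large enough, there is a class of $m\times m$ matrices, decomposable with $(\beta,\tau)=(1/2,2m)$, whose minimax regret is at least $(2+c)G\sqrt{\beta\tau T}$.*

**Proof.** Let $J=\mathrm{diag}(I,-I)$. The matrix $P+JP'J$ is positive semidefinite, with upper right block $W$, diagonal at most $2\beta$ and trace at most $\tau$. Apply (4) to the set of all positive semidefinite matrices with these diagonal and trace bounds whose upper right block lies in $\mathcal W$. Let $Gy_t$ be a subgradient of the loss at the prediction. Convexity gives the upper bound.

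For the converse, let $\mathcal W$ consist of the upper right $m\times m$ blocks of the matrices $X\in\mathcal E$ of order $2m$. This is the unit ball of the max norm. The identity $\mathrm{sym}(W)=\frac12X-\frac12JXJ$ gives the decomposition. The adversary of Theorem 3 uses only pairs across two equal sides, so it applies here with the losses $x\mapsto Gy_tx$. It forces regret $(\sqrt2+c)G\sqrt{2mT}$, and $\beta\tau=m$. ∎

**Corollary 5 (Online max cut).** *For online max cut on $n$ nodes with loss $|\hat y_t-y_t|/2$, the log-determinant algorithm has regret at most $0.784\sqrt{nT}$. If node $i$ is known to be queried at most $d_i$ times, the algorithm of Theorem 2 has regret at most $\frac12\sum_i\sqrt{d_i+\zeta}$ for any chosen $\zeta>0$.*

**Proof.** A cut $z\in\{-1,1\}^n$ predicts $-z_iz_j$, and $zz^{\mathsf T}\in\mathcal E$. Predict $\hat y_t=-X_t(i_t,j_t)$. The loss is then $(1+y_tX_t(i_t,j_t))/2$, so the upper bounds of Theorems 1 and 2 apply with a factor $1/2$. ∎

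Our lower bounds compare with all of $\mathcal E$. They do not show that Corollary 5 is optimal against cuts alone.

## 7. Conclusion

For single-entry losses and $\tau=\beta N$, no better analysis or fixed tuning can bring the constant of the log-determinant algorithm below $\kappa$. A modified regularizer does slightly better, and no algorithm reaches $\sqrt2$ when only the horizon is known. With known equal degrees, $\sqrt2$ is the exact asymptotic constant.

It remains open (i) to determine the constant in Theorem 3, and (ii) to extend Theorem 2 to $\tau<\beta N$.

## Appendix A. Proofs of Lemmas 5 and 6

Here $n\to\infty$, and limits and the symbols $O(\cdot)$, $o(\cdot)$ are understood in probability. For two families of numbers, $x_k\approx x_k'$ means that the average of $|x_k-x'_k|$ tends to zero. We use four standard facts (see Bai and Silverstein, 2010; Vershynin, 2018; Villani, 2009).

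**(F1)** The spectral distribution of $W$ converges to the semicircle law $\mu$ on $[-2,2]$, which satisfies $\int(2-x)^{-1}d\mu=1$.

**(F2)** An $a\times b$ matrix of independent standard Gaussians has operator norm $O(\sqrt a+\sqrt b)$.

**(F3)** We can write $\Gamma=O_1\mathrm{diag}(s_1,\dots,s_n)O_2^{\mathsf T}$ with $s_1\ge\dots\ge s_n\ge0$, where each $O_a$ is Haar distributed and independent of the $s_l$. For a uniform unit vector $u\in\mathbb R^n$ and a symmetric $C$, the form $u^{\mathsf T}Cu$ has mean $\mathrm{Tr}C/n$ and variance at most $2\|C\|_{\rm Fr}^2/n^2$.

**(F4)** In fixed dimension, the empirical measure of a Gaussian sample converges in quadratic Wasserstein distance. Hence two independent samples of equal size can be matched with average squared distance tending to zero.

The eigenvalues of $W$ are $\pm s_l$, with eigenvectors $(O_1e_l,\pm O_2e_l)/\sqrt2$. The diagonal blocks of $g(W)$ are therefore $O_a\,\mathrm{diag}\big(\frac{g(s_l)+g(-s_l)}2\big)O_a^{\mathsf T}$. For bounded piecewise continuous $g$, (F1) and (F3) give
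$$g(W)_{kk}\approx\int g\,d\mu.\tag{11}$$

We also need a rounding step. Suppose that $\Theta$ has $O(n)$ rows with $|\Theta_k|^2\approx1$, and that $\|M\|_{\rm Op}=O(1)$. Normalizing the rows changes $\Theta$ by $o(\sqrt n)$ in Frobenius norm. Hence
$$\mathrm{SDP}(M)\ge\mathrm{Tr}(\Theta^{\mathsf T}M\Theta)-o(n).\tag{12}$$
Both $W$ and the matrix $M$ of Section 5.3 have norm $O(1)$ by (F2), provided $p\le n$. Since their SDP values are nonnegative, lower bounds in probability imply the same asymptotic lower bounds in expectation.

**Proof of Lemma 5.** Let $r\to\infty$ with $r=o(n)$, and define $A$ as in Section 5.3. By (F3), $|A_k|^2$ has mean $1$ and variance at most $2/r$. By (F1), $s_r\ge2-o(1)$. Thus
$$|A_k|^2\approx1,\qquad\frac1{2n}\mathrm{Tr}(A^{\mathsf T}WA)\ge2-o(1).\tag{13}$$
Now apply (12) to $W$ with $\Theta=A$. ∎

**Proof of Lemma 6.** Fix small $\delta,\varepsilon>0$, to be chosen at the end, and let $p=\lfloor\varepsilon n\rfloor$. Let $B\in\mathbb R^{2p\times2n}$ have rows
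$$B_i=\sqrt q\,b_i+\sqrt{d_i-q}\,b_i',$$
and put $\bar d=\mathbb E\,d$. We construct nearly unit vectors, first for the new indices and then for the core.

*Step 1: vectors for the new indices.* Given $\Gamma$, the vectors $h_i$ and $h_i'=A^{\mathsf T}b_i'$ are independent $\mathcal N(0,I_r/r)$. By (F4), we can let $r\to\infty$ so slowly that $r=o(n)$ and $|h_i-h_{\bar i}|^2\approx0$.

The $h_i'$ are independent of the $h_i$ and of the matching. So the vectors $w_i=A^{\mathsf T}B_i=\sqrt q\,h_i+\sqrt{d_i-q}\,h_i'$ satisfy
$$|w_i|^2\approx d_i,\qquad\langle w_i,w_{\bar i}\rangle\approx q.$$
Let $V$ have rows $v_i=w_i+\rho_iw_{\bar i}$. By (8),
$$|v_i|^2\approx1,\qquad\langle v_i,w_i\rangle\approx d_i+q\rho_i,\qquad\langle v_i,v_{\bar i}\rangle\approx(1+\rho_i^2)q+2\rho_id_i.\tag{14}$$
Applying (F2) to the matrices with rows $h_i$ and $h_i'$ gives $\|V\|_{\rm Op}^2=O(n/r)$.

*Step 2: vectors for the core.* Let $f(x)=1/(2-x)$ for $|x|\le2-\delta$, and $f(x)=0$ otherwise. Put
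$$F=f(W),\qquad\alpha=\Big(1-\varepsilon\bar d\int f^2d\mu\Big)^{1/2},\qquad Y=FB^{\mathsf T}V,\qquad U=\alpha A+Y.$$
The term $Y$ is the linear response of the core to the new indices, as in the cavity method of statistical physics.

Let $\Pi$ be the spectral projection of $W$ for $[-2+\delta,2-\delta]$. Let $J_i$ be the coordinate projection onto the side of the core opposite to $i$. With probability tending to one, $s_r>2-\delta$, and we work on this event. Then $\Pi J_iA=0$, because the columns of $J_iA$ lie in the eigenspaces for $\pm s_1,\dots,\pm s_r$.

Given $\Gamma$, the Gaussian vectors $\Pi b_i,\Pi b_i'$ are therefore independent of all the $h_j,h_j'$. From now on, condition on $\Gamma$ and on all $h_j,h_j',\rho_j$. This fixes the matching and $V$. The vectors $\Pi B_i$ are conditionally independent centered Gaussians, with covariances $\frac{d_i}n\Pi J_i\Pi$.

*Step 3: row norms.* The row $Y_k$ is conditionally a centered Gaussian with covariance
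$$C_k=\sum_i\frac{d_i}n(FJ_iF)_{kk}\,v_iv_i^{\mathsf T}.$$
Uniformly in $k$, we have $\|C_k\|_{\rm Op}\le2\|V\|_{\rm Op}^2/(n\delta^2)=O(1/r)$. Since $d_i=d_{\bar i}$ and $J_i+J_{\bar i}=I$, (14) and the law of large numbers give, again uniformly in $k$,
$$\mathrm{Tr}\,C_k=\varepsilon\bar d\,(F^2)_{kk}+o(1).$$
The conditional variance of $|Y_k|^2$ is $2\,\mathrm{Tr}\,C_k^2=O(1/r)$, and that of $\langle A_k,Y_k\rangle$ is $O(|A_k|^2/r)$. By (11) and (13),
$$|U_k|^2\approx\alpha^2+\varepsilon\bar d\int f^2d\mu=1.$$
So (12) applies to $\Theta=\binom UV$.

*Step 4: the value.* Let $g(x)=xf(x)^2+2f(x)$, which equals $2f(x)^2+f(x)$. Since $FA=0$,
$$\mathrm{Tr}(\Theta^{\mathsf T}M\Theta)=\alpha^2\mathrm{Tr}(A^{\mathsf T}WA)+\mathrm{Tr}\big(V^{\mathsf T}Bg(W)B^{\mathsf T}V\big)+2\alpha\sum_i\langle v_i,w_i\rangle+\sum_im_i\langle v_i,v_{\bar i}\rangle.$$
The second term is a quadratic form in the vectors $\Pi B_i$. By (11) and (14), its conditional mean is
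$$\sum_i|v_i|^2\frac{d_i}n\mathrm{Tr}(J_ig(W))=2n\,\varepsilon\bar d\int g\,d\mu+o(n).$$
Its conditional variance is at most $2(2/n)^2\|VV^{\mathsf T}\|_{\rm Fr}^2\|g(W)\|_{\rm Fr}^2=O(n)$.

Combining (12)–(14) with the definition of $\alpha$ gives
$$\liminf_{n\to\infty}\frac{\mathbb E\,\mathrm{SDP}(M)}{2n}\ge2+\varepsilon\,\mathbb E\Big[d\int f\,d\mu+2\alpha(d+q\rho)+m\big((1+\rho^2)q+2\rho d\big)\Big].\tag{15}$$
On the other hand,
$$\frac{N_0+\omega}{2n}\to2+\varepsilon\,\mathbb E\,[1+2d+m^2].\tag{16}$$

*Step 5: choice of parameters.* If $\alpha$ and $\int f\,d\mu$ are replaced by $1$, the bracket in (15) minus the bracket in (16) is
$$\begin{aligned}
&(d+2q\rho-1)+2m\rho d+mq(1+\rho^2)-m^2\\
&\qquad=m\rho(1-2q\rho)+mq(1+\rho^2)-m^2\\
&\qquad=q\rho-m^2\rho^2.
\end{aligned}$$
Here we used $d+2q\rho-1=-\rho^2d$ and $\rho=m(1-\rho^2)$, both from (8). The expectation of this difference is positive by (9).

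By (F1), $\int f\,d\mu\to1$ as $\delta\to0$. For fixed $\delta$, we have $\alpha\to1$ as $\varepsilon\to0$. Choose first $\delta$ and then $\varepsilon$ so small that the right side of (15) exceeds the limit in (16). The lemma follows for all sufficiently large $n$. ∎
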